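# Exact Consistency Thresholds for Distributional Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In the two-stage sampling setup, a support vector machine (SVM) is trained on the empirical kernel mean embeddings of $N$ bags of $M_N$ samples each, and is then applied to embeddings of the underlying distributions. Known consistency results require the bags to be large in terms of the regularization parameter $\lambda_N$. We determine the exact requirement. For the hinge loss, a Gaussian kernel, and standard smooth embeddings of distributions on $\mathbb R^d$, the SVM is universally consistent if and only if
$$\lambda_N\to0\qquad\text{and}\qquad\liminf_{N\to\infty}\lambda_N\min\{N,M_N^2\}>0.$$
The necessary bag size is thus roughly the square root of the one previously known to suffice. Below this threshold, we construct a fixed noise-free problem on which the misclassification probability is close to one along a subsequence. This can happen while the error on fresh bags tends to zero. For every continuous radial kernel, we also find the exact bag size threshold in the worst case over embeddings.

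## 1 Introduction

In distributional classification, each input is a probability distribution, and the learner sees only a finite sample from it, called a *bag*. The usual kernel approach replaces each bag by its empirical kernel mean embedding (KME) and trains an SVM on the resulting Hilbert space elements. The risk, however, is measured at the exact embeddings. The SVM is therefore evaluated on inputs of a different kind than those it was trained on, and regularization has to bridge the difference.

Fiedler (2026, Proposition 12) proves consistency of this method when the feature map of the SVM kernel is $\alpha$-Hölder continuous and
$$\lambda_N\to0,\qquad \frac{\ln N}{N\lambda_N}\to0,\qquad \frac{(\ln N)^\alpha}{\lambda_NM_N^\alpha}\to0.\tag{1}$$
The Gaussian kernel has $\alpha=1$. It is not clear that a condition like the last one is needed at all. Consistency concerns one fixed learning problem, the empirical embeddings converge as soon as $M_N\to\infty$, and they are unbiased. In this work, we show that such a condition is needed, and we determine exactly how far (1) can be weakened.

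**Related Work.** The two-stage analysis of kernel ridge regression goes back to Szabó et al. (2015, 2016). Classification and general losses are treated by Lopez-Paz et al. (2015), Fiedler et al. (2024) and Fiedler (2026), who control the second stage through the embedding error, which has order $M^{-1/2}$. Closest to our positive result is the work of Bachoc et al. (2025) on ridge regression with a Gaussian kernel. They exploit near-unbiasedness of the embeddings to obtain a bias term of order $M^{-1}$, and we build on this idea. These results are upper bounds. We know of no earlier necessary condition that couples $\lambda_N$ and $M_N$.

For one-stage SVMs, sufficient conditions for universal consistency are classical, and capacity assumptions permit weaker regularization than (1), cf. Steinwart (2005) and Steinwart and Christmann (2008, Chapter 7). Inconsistency of hard-margin SVMs is also studied in high-dimension, low-sample-size limits (Nakayama 2026), where the data distribution changes along the limit. In our examples it is fixed. One of them, Proposition 8, is modelled on the example of Preiss that Cérou and Guyader (2006) use for nearest neighbour rules.

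**Contributions.** We first prove an inequality that transfers risk bounds from bags to exact embeddings (Theorem 3). It yields consistency for all radial kernels and clippable convex Lipschitz losses (Theorem 4). The resulting bag size condition is necessary in the worst case over embeddings (Theorem 5). Our main example (Theorem 7) shows that for Gaussian kernels it is necessary already for standard embeddings. Together with a second example, this characterizes all universally consistent choices of $(\lambda_N,M_N)$ (Theorem 9). The longer proofs are given in the supplementary material.

## 2 Preliminaries

**General background.** The letters $c,C$ denote positive constants that are independent of $N$ and may change from line to line. "With high probability" (w.h.p.) means with probability tending to one. We abbreviate Steinwart and Christmann (2008) by SC08.

**Losses.** Let $\mathcal Y\subseteq\mathbb R$ be closed. A loss $\ell:\mathcal Y\times\mathbb R\to[0,\infty)$ is assumed to be measurable, and convex and $L_\ell$-Lipschitz in its second argument. We also assume that it can be clipped: for the projection $t\mapsto\bar t$ onto some compact symmetric interval and some $B>0$,
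$$\ell(y,\bar t)\le\min\{\ell(y,t),B\}.$$
We write $\tilde\ell=\min\{\ell,2B\}$. The main example is the hinge loss $\max\{0,1-yt\}$ with $\mathcal Y=\{-1,1\}$, clipped at $1$.

**Radial kernels.** Let $\mathcal H$ be a separable Hilbert space. A *radial kernel* is
$$k(x,x')=\varphi(\|x-x'\|^2),\qquad\varphi(r)=\int e^{-tr}\,d\nu(t),$$
where $\nu\ne\delta_0$ is a probability measure on $[0,\infty)$. In infinite dimension, these are all nonconstant continuous kernels depending only on the distance, up to scaling (Schoenberg 1938). We denote the reproducing kernel Hilbert space (RKHS) by $(H_k,\|\cdot\|_k)$.

Expanding $e^{2t\langle x,x'\rangle}$ gives a feature map into $L^2(\nu;\bigoplus_j\mathcal H^{\otimes j})$. Hence, for unit vectors $v$ and $j\ge0$,
$$\Big\|\int a(t)\frac{(2t)^{j/2}}{\sqrt{j!}}\langle\cdot,v\rangle^je^{-t\|\cdot\|^2}d\nu(t)\Big\|_k\le\|a\|_{L^2(\nu)}.\tag{2}$$
If $\nu$ is any finite measure with compact support, then each $f\in H_k$ is smooth on finite-dimensional subspaces, and SC08 (Corollary 4.36) gives
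$$|\partial_vf|^2\le2\|f\|_k^2\int t\,d\nu,\qquad|\partial_v^2f|^2\le12\|f\|_k^2\int t^2\,d\nu.\tag{3}$$

The bag size will enter through the positive nonincreasing function
$$b_k(M)=\int\min\{1,t/M\}^2\,d\nu(t).$$
Up to universal constants, this equals $\int(1-e^{-t/M})^2d\nu=\varphi(0)-2\varphi(1/M)+\varphi(2/M)$.

**Example 1.** The kernel $\exp(-\|x-x'\|^{2\alpha}/\gamma^2)$, $0<\alpha\le1$, has an $\alpha$-Hölder feature map. For $\alpha<1$ we have $b_k(M)\asymp M^{-\alpha}$. For the Gaussian kernel, $\alpha=1$, we have $b_k(M)\asymp M^{-2}$.

**SVMs.** Given $(x_i,y_i)_{i\le N}$ and $\lambda>0$, the SVM is the minimizer over $H_k$ of
$$J(f)=\lambda\|f\|_k^2+\frac1N\sum_i\ell(y_i,f(x_i)).$$
It satisfies $\lambda\|f\|_k^2\le J(0)\le B$. For the hinge loss, $J(0)=1$, and $f$ is the minimizer if and only if
$$2\lambda f=\frac1N\sum_ih_iy_ik(\cdot,x_i)\tag{4}$$
for some $h_i\in[0,1]$ with $h_i=1$ if $y_if(x_i)<1$ and $h_i=0$ if $y_if(x_i)>1$. The $i$-th loss equals $h_i(1-y_if(x_i))$, so pairing (4) with $f$ gives
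$$\frac1N\sum_ih_i\le2J(f).\tag{5}$$

## 3 Setup

**Two-stage sampling.** Let $\mathcal S$ be a Polish space. A *base kernel* is a continuous kernel $\kappa$ on $\mathcal S$ with $\kappa(s,s)\le1$. We take $\mathcal H=H_\kappa$ and write
$$e_s=\kappa(\cdot,s),\qquad\Pi Q=\int e_s\,dQ(s),\qquad\hat\Pi S=\frac1M\sum_{m=1}^Me_{S_m}.$$
The base kernel is *characteristic* if $\Pi$ is injective on the set $\mathcal M_1(\mathcal S)$ of probability measures. For $S\sim Q^{\otimes M}$, we have $\mathbb E\|\hat\Pi S-\Pi Q\|^2\le1/M$. By McDiarmid's inequality, a deviation of any fixed size has probability at most $Ce^{-cM}$.

Let $P$ be a distribution on $\mathcal M_1(\mathcal S)\times\mathcal Y$, and fix deterministic sequences $(\lambda_N)$ and $(M_N)$. Draw $(Q_i,y_i)\sim P$ and $S^{(i)}\sim Q_i^{\otimes M_N}$, independently for $i\le N$. We denote by $f_N$ the SVM with parameter $\lambda_N$ and inputs $x_i=\hat\Pi S^{(i)}$. We often drop the index $N$ from $\lambda_N$ and $M_N$.

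**Consistency.** For $(Q,Y)\sim P$ and $S\sim Q^{\otimes M}$, the *risk* and the *bag risk* are
$$\mathcal R_\ell(f)=\mathbb E\,\ell(Y,f(\Pi Q)),\qquad\mathcal R_\ell^M(f)=\mathbb E\,\ell(Y,f(\hat\Pi S)).$$
Let $\mathcal R_\ell^*$ be the Bayes risk over all measurable functions of $Q$. As in Fiedler (2026), the SVM is *consistent* if $\mathcal R_\ell(\bar f_N)\to\mathcal R_\ell^*$ in probability, and *universally consistent* if this holds for every $P$. *Classification consistency* is defined in the same way with $\operatorname{err}(f)=\mathbb P[\operatorname{sgn}f(\Pi Q)\ne Y]$.

We call $P$ *noise-free* if $Y$ is almost surely a function of $Q$. The hinge loss SVM *breaks down* if for every $\epsilon\in(0,1/2)$ there is a noise-free $P$, independent of $N$, with
$$\limsup_{N\to\infty}\mathbb E\operatorname{err}(f_N)\ge1-\epsilon.$$
Breakdown rules out both kinds of universal consistency. It is not caused by a lack of expressiveness, as the following essentially known fact shows (Christmann and Steinwart 2010; Ziegel, Ginsbourger, and Dümbgen 2024).

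**Lemma 2.** *For radial $k$, the space $H_k$ is dense in $C(K)$ for every compact $K\subseteq\mathcal H$. If $\kappa$ is characteristic, then $\inf_{f\in H_k}\mathcal R_\ell(f)=\mathcal R_\ell^*$ for every $P$.*

## 4 Consistency for Radial Kernels

We first compare the risk with the bag risk, then deduce consistency, and finally show that the resulting condition is sharp.

### 4.1 Transfer Inequality

**Theorem 3.** *Let $k$ be radial and $C_k=7b_k(1)^{-1/4}$. For every $P$, every $M\ge1$ and every $f\in H_k$,*
$$\mathcal R_\ell(\bar f)\le\mathcal R_{\tilde\ell}^M(f)+C_kL_\ell\sqrt{b_k(M)}\,\|f\|_k.$$

For the Gaussian kernel, the error term has order $\|f\|_k/M$, whereas Lipschitz continuity only gives $\|f\|_k/\sqrt M$. The bounded loss $\tilde\ell$ on the right is what allows us to treat $\lambda_N\asymp1/N$. Since $\tilde\ell$ is not convex, the proof replaces Jensen's inequality by the approximate symmetry that the central limit theorem provides.

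### 4.2 Consistency

**Theorem 4.** *Let $k$ be radial and $\inf_{f\in H_k}\mathcal R_\ell(f)=\mathcal R_\ell^*$. Suppose that $\lambda_N\to0$ and $\liminf N\lambda_N>0$.*

*(i) If $M_N\to\infty$, then $\mathcal R_\ell^{M_N}(\bar f_N)\to\mathcal R_\ell^*$ in probability.*

*(ii) If $\liminf\lambda_N/b_k(M_N)>0$, then the SVM is consistent.*

*Proof.* The hypothesis of (ii) also forces $M_N\to\infty$. By the uniform deviation bound of Lemma 11, every fixed $f_0\in H_k$ satisfies
$$\mathcal R_{\tilde\ell}^M(f_N)+\lambda\|f_N\|_k^2\le J(f_N)+o_P(1)\le J(f_0)+o_P(1)=\mathcal R_\ell(f_0)+o_P(1).$$
The last step uses that $f_0$ is bounded and continuous. On the other hand,
$$\mathcal R_\ell^*\le\mathcal R_\ell^M(\bar f_N)\le\mathcal R_{\tilde\ell}^M(f_N),$$
where the first inequality is Jensen's inequality for the predictor $Q\mapsto\mathbb E_{S\sim Q^{\otimes M}}\bar f_N(\hat\Pi S)$.

Since $\mathcal R_\ell(f_0)$ can be arbitrarily close to $\mathcal R_\ell^*$, we obtain $\mathcal R_{\tilde\ell}^M(f_N)\to\mathcal R_\ell^*$ and $\lambda\|f_N\|_k^2\to0$ in probability. This proves (i). In case (ii), it follows that $b_k(M)\|f_N\|_k^2\to0$, and Theorem 3 applies. ∎

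### 4.3 Necessity

**Theorem 5.** *There is a characteristic base kernel on $\mathbb N_0$ such that, for every radial $k$, the hinge loss SVM breaks down whenever $\liminf\lambda_N/b_k(M_N)=0$.*

*Consequently, if $\lambda_N\to0$ and $\liminf N\lambda_N>0$, then the hinge loss SVM is universally consistent for all characteristic base kernels if and only if $\liminf\lambda_N/b_k(M_N)>0$.*

By Example 1, the power $M_N^\alpha$ in (1) cannot be improved for any $\alpha<1$, although the logarithm can be removed. For the Gaussian kernel, the exponent jumps to $2$.

## 5 Classification With Gaussian Kernels and Standard Embeddings

The base kernel in Theorem 5 is special. It lets Dirac measures, whose bags have no sampling noise, approximate the embedding of a non-Dirac measure. The embeddings commonly used on $\mathbb R^d$ do not allow this, so one might hope that smaller bags suffice for them. We now show that they do not. Throughout this section, we use the hinge loss and the following assumption.

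**Assumption 6.** *The kernel is $k(x,x')=\exp(-\|x-x'\|^2/\gamma^2)$ with fixed $\gamma>0$. The sampling space is $\mathbb R^d$, and $\kappa(s,s')=\psi(s-s')$, where $\psi$ is the characteristic function of an even, positive probability density with finite fourth moments.*

This covers Gaussian and inverse multiquadric base kernels, and Matérn kernels of order greater than $2$. All such base kernels are characteristic (Sriperumbudur et al. 2010).

### 5.1 Two Counterexamples

**Theorem 7.** *If $\liminf\lambda_NM_N^2=0$, then the SVM breaks down. The inputs of the counterexamples can be taken to have at most $32$ support points, all in one fixed compact set.*

Almost all the mass of $P$ sits on one input $Q_0$ with label $+1$. Rare pairs of nearby Dirac measures with opposite labels force the SVM to be approximately $Rg$, where $R\gg M$. On the simplex containing the bags of $Q_0$, the fixed function $g$ has a nondegenerate minimum with value zero at $\Pi Q_0$. A typical bag lies at distance $M^{-1/2}$ from this minimum, so it gets a large positive score of order $R/M$.

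The score at the minimum is decided by the few bags that land near it. We counterbalance them with a rare negative near-copy of $Q_0$. Condition (4) then makes $\Pi Q_0$ almost a barycenter of points with score at most one, and strong convexity forces its own score to be negative.

The second example concerns the number of bags.

**Proposition 8.** *If $\liminf N\lambda_N=0$, then the SVM breaks down.*

### 5.2 Characterization of Universal Consistency

**Theorem 9.** *Under Assumption 6, the following are equivalent for arbitrary sequences $(\lambda_N)$ and $(M_N)$.*

1. *$\lambda_N\to0$ and $\liminf\lambda_N\min\{N,M_N^2\}>0$.*
2. *The SVM is universally consistent for the hinge loss.*
3. *The SVM is universally classification consistent.*
4. *The SVM is classification consistent for every noise-free $P$.*

*Proof.* Lemma 2, Theorem 4 and Example 1 give $1\Rightarrow2$. The excess hinge risk dominates the excess classification risk (SC08, Theorem 2.31), so $2\Rightarrow3\Rightarrow4$.

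Assume 4. By Theorem 7 and Proposition 8, it remains to show that $\lambda_N\to0$. Suppose that $\lambda_N\ge\lambda_0>0$ along a subsequence. Choose $s\ne0$ so small that $k(e_0,e_s)>3/4$ and $\|k(\cdot,e_0)-k(\cdot,e_s)\|_k<\sqrt{\lambda_0}$. Give mass $2/3$ to $(\delta_0,1)$ and $1/3$ to $(\delta_s,-1)$.

If $f_N(e_0)\ge1$, then $f_N(e_s)>0$, because $\|f_N\|_k\le\lambda_0^{-1/2}$. Otherwise, (4) gives $2\lambda f_N(e_s)\ge\frac34\cdot\frac23-\frac13-o_P(1)$. In both cases $\delta_s$ is misclassified w.h.p., contradicting 4. ∎

**Example 10.** For $\lambda_N=N^{-1/2}$, condition (1) asks for $M_N\gg\sqrt N\ln N$, while the exact requirement is $M_N\gtrsim N^{1/4}$.

An SVM with a fixed cost parameter has $\lambda_N\asymp1/N$, which (1) excludes. It is universally consistent exactly when $M_N\gtrsim\sqrt N$. If instead $M_N\to\infty$ and $M_N=o(\sqrt N)$, it breaks down, although by Theorem 4(i) its error on fresh bags of size $M_N$ tends to zero on the same problems. Held-out bags therefore do not reveal the failure.

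## 6 Conclusion

We characterized the parameter sequences for which the two-stage Gaussian SVM is universally consistent, and we found the worst-case bag size threshold for every radial kernel. The lower bounds concern the SVM rather than all learning methods. Indeed, the proof of Theorem 4 shows that averaging its clipped prediction over test bags of the training size reduces the bag condition to $M_N\to\infty$.

Our results assume a fixed kernel, deterministic regularization and no offset. Data-dependent parameters remain open, as does the question whether Theorem 5 holds with standard base kernels when $k$ is not Gaussian.

# Supplementary Material

## A Sufficient Conditions

### A.1 Proof of Lemma 2 (Approximation)

Let $\sigma$ be a finite signed measure with bounded support that annihilates $H_k$. Then $\iint k\,d\sigma\,d\sigma=0$, so for some $t>0$,
$$\sum_{j\ge0}\frac{(2t)^j}{j!}\Big\|\int x^{\otimes j}e^{-t\|x\|^2}d\sigma(x)\Big\|^2=0.$$
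All moments of $e^{-t\|x\|^2}\sigma$ vanish. Since its support is bounded, its Fourier transform vanishes too, and $\sigma=0$. By duality, $H_k$ is dense in $C(K)$ and in $L^1$ of the law of $\Pi Q$.

If $\kappa$ is characteristic, then $\Pi$ is a continuous injection on a Polish space. By the Lusin–Souslin theorem, every Borel function of $Q$ is a Borel function of $\Pi Q$. The Bayes risk is an infimum over clipped functions, and $\ell$ is Lipschitz, so density in $L^1$ gives the claim. ∎

### A.2 Proof of Theorem 3 (Transfer inequality)

Fix $(Q,y)$, and write $x=\Pi Q$, $\hat x=\hat\Pi S$ and $b=b_k(M)$. Split $k=k_1+k_2$ by restricting $\nu$ to $[0,M]$ and $(M,\infty)$. Then $f=f_1+f_2$ with $\|f_j\|_{k_j}\le\|f\|_k$ (Aronszajn 1950), and $\|f_2\|_\infty\le\sqrt b\|f\|_k$. Since $M^2b\ge b_k(1)$, we also have
$$\int_{[0,M]}t^2d\nu\le M^2b,\qquad\int_{[0,M]}t\,d\nu\le M\sqrt b\le\frac{M^2b}{\sqrt{b_k(1)}}.$$
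Taylor's formula for $f_1$ and (3) give
$$f(\hat x)=f(x)+\sum_{m=1}^MZ_m+E,\qquad Z_m=\tfrac1MDf_1(x)[e_{S_m}-x],$$
where the $Z_m$ are independent and centered, and
$$\mathbb E|E|\le(2+\sqrt3)\sqrt b\|f\|_k,\qquad|Z_m|\le2\sqrt2\,b_k(1)^{-1/4}\sqrt b\|f\|_k.$$

Goldstein (2010) proves that a sum of independent centered variables with total variance $\sigma^2>0$ has Wasserstein-1 distance at most $\sigma^{-2}\sum_m\mathbb E|Z_m|^3$ from $Z\sim\mathcal N(0,\sigma^2)$. This is at most $\max_m\|Z_m\|_\infty$, a bound that also holds when $\sigma=0$. As $\tilde\ell$ is $L_\ell$-Lipschitz and $b_k(1)\le1$,
$$\mathbb E\,\tilde\ell(y,f(x)+Z)\le\mathbb E\,\tilde\ell(y,f(\hat x))+C_kL_\ell\sqrt b\|f\|_k.$$
Finally, for all $t,z\in\mathbb R$,
$$\tfrac12\big(\tilde\ell(y,t+z)+\tilde\ell(y,t-z)\big)\ge\min\{\ell(y,t),B\}\ge\ell(y,\bar t).$$
Indeed, the left side is at least $B$ if either term is truncated, and otherwise convexity applies. Since $Z$ is symmetric, integration over $P$ proves the theorem. ∎

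### A.3 Uniform deviations

**Lemma 11.** *Let $M_N\to\infty$ and $\liminf N\lambda_N>0$. For every $\epsilon>0$, w.h.p. all $f$ with $\lambda\|f\|_k^2\le B$ satisfy*
$$\mathcal R_{\tilde\ell}^M(f)-\frac1N\sum_i\tilde\ell(y_i,f(x_i))\le\epsilon.$$

*Proof.* Put $r=\sqrt{B/\lambda}\le C\sqrt N$ and fix $\eta>0$. Choose a finite-dimensional $V\subseteq H_k$ such that the projection of $k(\cdot,\Pi Q)$ onto $V^\perp$ has second moment less than $\eta^2$. For large $N$, the same holds for $k(\cdot,\hat\Pi S)$, which converges to $k(\cdot,\Pi Q)$ in mean square.

Take an $\eta$-net of the ball of radius $r$ in $V$, of size polynomial in $N$. For $u$ in the net, let $\Gamma_u$ be the supremum of the deviation over $f=u+v$ with $v\in V^\perp$ and $\|v\|_k\le r$. Symmetrization and contraction give $\mathbb E\Gamma_u\le2L_\ell r\eta/\sqrt N\le C\eta$. McDiarmid's inequality gives
$$\mathbb P[\Gamma_u>\mathbb E\Gamma_u+\eta]\le e^{-N\eta^2/(2B^2)}.$$
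By a union bound, w.h.p. all deviations are at most $\max_u\Gamma_u+2L_\ell\eta\le C\eta$, with $C$ independent of $\eta$. ∎

## B Necessity for Radial Kernels

### B.1 Passing to a fixed distribution

We use a diagonal argument of the kind familiar from slow rate theorems (Devroye, Györfi, and Lugosi 1996, Chapter 7). Fix an input $Q_0$ and a set $\mathcal A$ of labelled inputs, in which $Q_0$ does not occur and no input has both labels. Call $P$ *admissible* if it is finitely supported in $\mathcal A\cup\{(Q_0,1)\}$ and gives mass more than $1/2$ to $(Q_0,1)$.

**Lemma 12.** *Suppose that for every admissible $P$ and every sufficiently small $\eta>0$, there are arbitrarily large $N$ with the following property. Under some admissible $P'$ with $d_{\rm TV}(P,P')\le\eta$, we have $f_N(\Pi Q_0)<0$ with probability at least $1-\eta$. Then the SVM breaks down.*

*Proof.* Start with $P_0=\delta_{(Q_0,1)}$ and $N_0=1$. Apply the hypothesis to $P_{j-1}$ with $\eta\le\epsilon2^{-j}/N_{j-1}$ to obtain $P_j$ and $N_j>N_{j-1}$. The $P_j$ converge in total variation to a noise-free $P$ that gives mass at least $1-\epsilon$ to $(Q_0,1)$. Since $d_{\rm TV}(P,P_j)\le\epsilon2^{-j}/N_j$, the laws of the data sets of size $N_j$ differ by at most $\epsilon2^{-j}$. Under $P$, therefore, $f_{N_j}$ misclassifies $Q_0$ w.h.p. ∎

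### B.2 Proof of Theorem 5 (Worst-case embeddings)

**The base kernel.** Let $v_1,v_2,\dots$ be orthonormal, and define $\kappa(s,s')=\langle e_s,e_{s'}\rangle$ by
$$e_0=v_1,\qquad e_1=-v_1/\sqrt2,\qquad e_s=v_s/s\quad(s\ge2).$$
The embedding determines $Q(s)$ for $s\ge2$ and $Q(0)-Q(1)/\sqrt2$, so $\kappa$ is characteristic.

Let $Q_0$ be the distribution on $\{0,1\}$ with $\Pi Q_0=0$. Its bags have embeddings $\xi v_1$, where $\xi\ne0$ by irrationality of $\sqrt2$. This fact for small $M$, and the central limit theorem for large $M$, give
$$\pi_\theta:=\sup_M\mathbb P\big[M\xi^2\notin[\theta,1/\theta]\big]\to0\qquad(\theta\downarrow0).$$

We apply Lemma 12 with $\mathcal A=\{(\delta_s,-1):s\ge2\}$. Fix $P$ and $\eta$. By Lemma 2, some $f_0\in H_k$ is at least $2$ on the segment $[e_1,e_0]$ and at most $-1$ at the negative inputs of $P$. Put $A=f_0(0)+2$, and fix $\theta\in(0,1)$ with $A\pi_\theta\le\eta^2/16$.

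**A narrow dip at the origin.** We claim that for every $M$ there is $u\in H_k$ with $\|u\|_k^2\le C/b_k(M)$ and
$$u\ge u(0)=-A,\qquad u\le0\text{ on }v_1^\perp,\qquad u(\xi v_1)\ge-1\text{ if }\theta\le M\xi^2\le1/\theta.$$
Choose $K\ge1$ with $Ae^{-K\theta}\le1$. Set $T=KM$ and $I=\int_{[0,T]}t^2d\nu$, so that
$$\nu((T,\infty))+I/T^2=b_k(T)\ge b_k(M)/K^2.$$
If $\nu((T,\infty))\ge b_k(T)/2$, then (2) shows that we can take
$$u(x)=-\frac A{\nu((T,\infty))}\int_{(T,\infty)}e^{-t\|x\|^2}d\nu(t).$$
Otherwise $I/T^2\ge b_k(T)/2$, and we define
$$u_0(x)=\frac TI\int_{[0,T]}t^2\langle x,v_1\rangle^2e^{-t\|x\|^2}d\nu(t).$$
By (2), $\|u_0\|_k^2\le T^2/(2I)\le1/b_k(T)$. In the stated range of $\xi$, we have $u_0(\xi v_1)\ge T\xi^2e^{-T\xi^2}\ge K\theta e^{-K/\theta}$. Thus $u=-Ak(\cdot,0)+Ae^{K/\theta}u_0/(K\theta)$ proves the claim.

**The perturbed distribution.** Choose $N$ large along a subsequence with $\lambda/b_k(M)\to0$, so that $\lambda\|f_0+u\|_k^2\le\eta^2/16$. Since $(f_0+u)(0)=-2$ and $e_s\to0$, we can then choose $s$ with
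$$(f_0+u)(e_s)\le-1,\qquad\|k(\cdot,e_s)-k(\cdot,0)\|_k<\sqrt\lambda/2.$$
Obtain $P'$ by moving mass $\eta$ from $(Q_0,1)$ to $(\delta_s,-1)$. Only bags of $Q_0$ outside the stated range incur a loss for $f_0+u$, and this loss is at most $A$. Hence $\mathbb EJ(f_N)\le\eta^2/8$.

For large $N$, with probability at least $1-\eta$, we have $J(f_N)<\eta/4$ and the new input has frequency at least $\eta/2$. Then $f_N(e_s)<-1/2$. Since $\|f_N\|_k\le\lambda^{-1/2}$, it follows that $f_N(0)<0$. ∎

## C Counterexamples for Gaussian Kernels

All inputs will be supported on the first coordinate axis. The restricted base kernel again satisfies Assumption 6, so we take $d=1$. Then $\psi$ is even and $C^4$, with $\psi(0)=1$ and $\psi''(0)<0$, and $\psi,\psi',\psi''$ vanish at infinity. The vectors $e_s$ and $e_s'=de_s/ds$, $s\in\mathbb R$, are linearly independent, because a nontrivial exponential polynomial cannot vanish almost everywhere.

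Put $\tau=2/\gamma^2$ and $\omega(x)=e^{-\tau\|x\|^2/2}$. Then $k(x,x')=\omega(x)\omega(x')e^{\tau\langle x,x'\rangle}$, and $e^{-\tau/2}\le\omega\le1$ on all embeddings. The canonical feature map is $\sqrt\tau$-Lipschitz, and (2) gives
$$\|\omega\|_k\le1,\qquad\|\omega\langle u,\cdot\rangle\|_k\le\|u\|/\sqrt\tau.\tag{6}$$
The curve $K_s=k(\cdot,e_s)$ is $C^2$ in $H_k$, since $\langle K_s,K_{s'}\rangle_k$ is $C^4$. Pairing with the functions $\omega\langle u,\cdot\rangle$ shows that the $K_s,K_s'$ are linearly independent as well.

### C.1 A function with a nondegenerate minimum

Let $n=31$, a value we have not optimized, and let $\Delta\subseteq\mathbb R^n$ be the probability simplex. Given $s_1,\dots,s_n$, write $x_p=\sum_ap_ae_{s_a}$.

**Lemma 13.** *There are distinct points $s_1,\dots,s_n,s_*$, a finite set $Z$ containing none of them, a point $q$ in the relative interior of $\Delta$ with $q_1$ a quadratic irrational, and $g,g_1\in\operatorname{span}\{K_z,K_z':z\in Z\}$ with the following properties.*

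*(a) For $z\in Z$, we have $g(e_z)=g_1(e_z)=0$. The coefficient of $K_z'$ in $g$ and the derivative $\langle g,K_z'\rangle_k$ are nonzero and have the same sign.*

*(b) The function $p\mapsto(g/\omega)(x_p)$ has a positive definite Hessian on $\Delta$. Its minimum over $\Delta$ is $0$ and is attained at $q$. Moreover, $g_1(x_q)=-2$.*

*(c) For all sufficiently small $t>0$, we have $g((1-t)x_q+te_{s_*})<0$.*

*Proof.* Choose $r>0$ with $\rho=\psi(r)\in(0,1)$ and $\psi'(r)\ne0$. For large $T$, let $s_a=aT$, and let $Z$ consist of $z_-=0$, $z_+=r$ and $z_a=s_a+r$, $a\le n$. We look for $g=e^{\tau/2}\sum_z(m_zK_z+c_zK_z')$. With $G=g/\omega$ and $\chi=e^{\tau\psi}$, this means
$$G(x)=\sum_z\big(m_z+c_z\tau\langle x,e_z'\rangle\big)e^{\tau\langle x,e_z\rangle},\qquad G(e_s)=\sum_z\big(m_z\chi(z-s)+c_z\chi'(z-s)\big).$$
Define the constants
$$m=\frac1{e^\tau-1},\qquad m_0=-\frac{1+nm}2,\qquad c_0=\frac{1-m_0(e^\tau+e^{\tau\rho}-2)}{\chi'(r)},$$
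and fix $c_{z_\pm}=\pm c_0$. Write $G[p]=G(x_p)$. The remaining $2n+2$ coefficients are to solve the linear system
$$G(e_z)=0\ \ (z\in Z),\qquad G[q]=0,\qquad\partial_aG[q]=\partial_nG[q]\ \ (a<n).\tag{7}$$

**The limiting system.** As $T\to\infty$ and $q\to(1/n,\dots,1/n)$, the entries of (7) converge. With $\Sigma=\sum_zm_z$, the first $n+2$ equations become
$$\Sigma+(e^\tau-1)m_{z_a}=0,\qquad\Sigma+(e^\tau-1)m_{z_\pm}+(e^{\tau\rho}-1)m_{z_\mp}+c_0\chi'(r)=0.$$
Their matrix is positive definite, and their solution is $m_{z_a}=m$, $m_{z_\pm}=m_0$, with $\Sigma=-1$. The other $n$ equations involve the $c_{z_a}$ through nonzero multiples of $\sum_ac_{z_a}$ and $c_{z_a}-c_{z_n}$. The limiting system is therefore block triangular and invertible.

By symmetry, the numbers $c_{z_a}\tau\psi'(r)$ have a common value $c_*$ in the limit. The limit of $G[p]$ in $C^2([0,1]^n)$ is
$$-1+\sum_a\big(m(e^{\tau\rho p_a}-1)+c_*p_ae^{\tau\rho p_a}\big).$$
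Since $nm(e^{\tau\rho/n}-1)\le m(e^{\tau\rho}-1)<1$, the equation $G[q]=0$ forces $c_*>0$. The limit thus has positive partial derivatives and a positive definite Hessian.

**The signs.** Let $D_z$ be the limit of $\frac d{ds}G(e_s)|_{s=z}$. Then $D_{z_a}=-c_{z_a}\chi''(0)$ has the sign of $c_{z_a}$, and
$$D_{z_+}=-D_{z_-}=m_0\chi'(r)+c_0(\chi''(r)-\chi''(0)).$$
The power series of the exponential shows that $\chi(s-s')-1$ is a kernel. If $\phi_s$ is its canonical feature map, the definition of $c_0$ gives
$$0\le\|m_0(\phi_r+\phi_0)+c_0(\phi_r'-\phi_0')\|^2=2m_0+2c_0D_{z_+}.$$
As $m_0<0$, we obtain $c_{z_\pm}D_{z_\pm}>0$.

**Finite separation.** Invertibility and all these strict inequalities persist for large finite $T$ and $q$ near the uniform vector. Fix such $T$ and $q$, with $q_1$ a quadratic irrational. This defines $g$. Obtain $g_1$ from the same invertible system, with $c_{z_\pm}=0$ and the value at $q$ prescribed to be $-2/\omega(x_q)$. This proves (a) and (b).

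Finally, $DG(x_q)[x_q]=\sum_aq_a\partial_aG[q]>0$, whereas $DG(x_q)[e_s]\to0$ as $s\to\infty$. Any sufficiently large $s_*$ satisfies (c). ∎

### C.2 Forcing a multiple of $g$

**Lemma 14.** *For large $R$, there are a set $\mathcal E_R$ of $2|Z|$ labelled Dirac inputs, located within $O(1/R)$ of $Z$, and a function*
$$f^R=\sum_{(\delta_s,y)\in\mathcal E_R}\beta_syK_s,\qquad0<\beta_s\le CR^2,$$
*such that $yg(e_s)>0$ and $yf^R(e_s)=1$ on $\mathcal E_R$, and $\|f^R-Rg-g_1\|_k\to0$ as $R\to\infty$.*

*Proof.* Put $u=Rg+g_1$ and $t_z=1/\langle u,K_z'\rangle_k$, so that $|t_z|\asymp1/R$. Let $\mathcal E_R$ consist of the pairs $(\delta_{z\pm t_z},\pm1)$. By Lemma 13(a), $g(e_{z\pm t_z})=\pm(1+o(1))/R$. Since $K_s$ is $C^2$,
$$\tilde K_z:=\frac{K_{z+t_z}+K_{z-t_z}}2=K_z+o(1/R),\qquad\tilde K_z':=\frac{K_{z+t_z}-K_{z-t_z}}{2t_z}=K_z'+o(1/R).$$
Define $f^R$ in the span of these vectors by $\langle f^R,\tilde K_z\rangle_k=0$ and $\langle f^R,\tilde K_z'\rangle_k=1/t_z$. Then $f^R(e_{z\pm t_z})=\pm1$.

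The function $u$ solves the same interpolation problem for $K_z,K_z'$. The two Gram matrices differ by $o(1/R)$, the limiting one is invertible, and the right-hand side is $O(R)$. Hence the coefficients differ by $o(1)$, and $\|f^R-u\|_k\to0$.

If $c_z'$ is the coefficient of $K_z'$ in $g$, then the coefficient of $K_{z\pm t_z}$ in $f^R$ is $\pm\frac12R^2c_z'\langle g,K_z'\rangle_k+O(R)$. It has the required sign by Lemma 13(a). ∎

### C.3 Proof of Theorem 7 (Small bags)

Work along a subsequence with $\lambda M^2\to0$, and set
$$L=(\lambda M^2)^{-1/3}\to\infty,\qquad R=LM,\qquad\text{so that}\quad\lambda R^2=\frac1L,\quad\lambda R=\frac1{L^2M}.$$
Let $Q_0=\sum_aq_a\delta_{s_a}$. Its bags have embeddings $x_{\hat p}$, where $M\hat p$ is multinomial. Each value of $\hat p$ has probability at most $CM^{-15}$ by the local limit theorem. Counting lattice points, and applying Liouville's inequality to $q_1$, we get
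$$\mathbb P\big[\sqrt M|\hat p-q|\le u\big]\le C(M^{-1/2}+u)^{30},\qquad|\hat p-q|\ge cM^{-2}.\tag{8}$$
By Lemmas 13 and 14, all $p\in\Delta$ satisfy
$$cR|p-q|^2-C\le f^R(x_p)\le CR|p-q|^2+C.\tag{9}$$
Let $\pi=\mathbb P[f^R(x_{\hat p})<1]$. On this event, $|\hat p-q|^2\le C/(LM)$. Thus (8) shows that
$$\pi>0\quad\Longrightarrow\quad L\le CM^3\ \text{ and }\ \pi\le CL^{-5}.\tag{10}$$
After passing to a further subsequence, either $N\pi\to0$ or $\inf N\pi>0$.

In each case we verify the hypothesis of Lemma 12. Fix a compact interval containing all points of Lemma 13 in its interior. Let $\mathcal A$ consist of the pairs $(Q,y)$ with $yg(\Pi Q)>0$, where $Q$ is supported on one point of this interval in the first case, and on at most $32$ points of it in the second.

Fix an admissible $P$ and a small $\eta$. Constants may now depend on both. We call the inputs of $P$ other than $Q_0$ *old*. Move mass $\eta/2$ from $(Q_0,1)$ uniformly to $\mathcal E_R$. Write $J=J_0+J_1$, where $J_0$ contains the penalty and the losses on $\mathcal E_R$.

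W.h.p., every element of $\mathcal E_R$ has frequency at least $c$, which eventually exceeds $2\lambda\beta_s=O(1/L)$. Criterion (4), applied to $J_0$, then shows that
$$f^R\text{ minimizes }J_0.\tag{11}$$

**Case 1: $N\pi\to0$.** W.h.p., every bag of $Q_0$ has margin at least one under $f^R$. For large $R$, so do the old inputs, which are Dirac measures. Thus $J_1(f^R)=0$, and $f_N=f^R$ by (11). Since $f^R(x_q)\to-2$, Lemma 12 applies.

**Case 2: $\inf N\pi>0$.** Now (10) gives
$$M\ge cL^{1/3},\qquad N\ge cL^5.\tag{12}$$
Move an additional mass
$$w=\frac1{L^2\ln L}$$
from $(Q_0,1)$ to $((1-t)Q_0+t\delta_{s_*},-1)$, where $t=1/(N^2M)$. For large $N$, the resulting $P'$ is admissible by Lemma 13(c), and $d_{\rm TV}(P,P')\le\eta$. Replacing this new input by $Q_0$ changes the law of the data by at most $NMt\to0$. We may therefore analyze the data after that replacement.

Let $I_+$ and $I_-$ index the bags of $Q_0$ with labels $+1$ and $-1$. For these bags, write $x_i=x_{p_i}$ and $\omega_i=\omega(x_i)$. Put $f=f_N$ and $F[p]=(f/\omega)(x_p)$. We will show that $F[q]\to-\infty$ in probability.

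*Step 1: The solution is close to $Rg$.* Fix $\eta_0>0$ such that $yg(\Pi Q)\ge2\eta_0$ for all old inputs. Call an old bag *irregular* if $y_ig(x_i)<\eta_0$. This has probability at most $Ce^{-cM}$, and regular old bags have zero loss under $f^R$ for large $R$. By (9), (10) and (12),
$$\mathbb EJ_1(f^R)\le C(\pi+wL+Re^{-cM})=o(1/L).$$
Strong convexity, (11) and $J(f)\le J(f^R)$ give, w.h.p.,
$$\lambda\|f-f^R\|_k^2\le J_0(f)-J_0(f^R)\le J_1(f^R).$$
Since $\lambda R^2=1/L$ and $J_0(f^R)=\lambda\|f^R\|_k^2$, we conclude that
$$\|f/R-g\|_k=o_P(1),\qquad J(f)=O_P(\lambda R^2).\tag{13}$$
Convergence in $H_k$ implies convergence in $C^2(\Delta)$. Hence w.h.p. the Hessian of $F$ lies between $cR$ and $CR$ on $\Delta$. Also, w.h.p. all regular old bags have $h_i=0$ in (4).

*Step 2: A barycenter equation.* By linear independence, there is a bounded linear map $U:\mathcal H\to\mathbb R^n$ with $Ux_p=p$ for all $p$, and $Ue_z=0$ for $z\in Z$. Pair (4) with the coordinates of $x\mapsto\omega(x)Ux$, which lie in $H_k$ by (6). We bound three of the resulting terms.

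- The left side is $O_P(\lambda R)$ by (13).
- On $\mathcal E_R$ we have $Ux_i=O(1/R)$, so these points contribute $O_P(\lambda R)$ by (5) and (13).
- Irregular old bags contribute $O_P(e^{-cM})$, which is $O_P(\lambda R)$ because $\lambda R\ge cM^{-7}$.

Set $\theta_i=h_i$ on $I_+$ and $\theta_i=1-h_i$ on $I_-$. The remaining terms give
$$\frac1N\sum_{I_+\cup I_-}\theta_i\omega_ip_i=\frac1N\sum_{I_-}\omega_ip_i+O_P(\lambda R).\tag{14}$$
By the conditions on $h_i$, the inequality $\theta_i>0$ implies $f(x_i)\le1$, and hence $F[p_i]\le e^{\tau/2}$.

Sum the coordinates in (14). Since $Nw\to\infty$ and $\lambda R/w=(\ln L)/M\to0$, w.h.p.
$$W:=\frac1N\sum_{I_+\cup I_-}\theta_i\omega_i\ge cw.$$
Define probability weights $\mu_i=\theta_i\omega_i/(NW)$ and their barycenter $\bar p=\sum_i\mu_ip_i$. Applying the linear map $p\mapsto p-(\sum_ap_a)q$ to (14) yields
$$W(\bar p-q)=\frac1N\sum_{I_-}\omega_i(p_i-q)+O_P(\lambda R).$$
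The average on the right has mean $O(w/M)$, since $\hat p$ is unbiased and $\omega$ is Lipschitz. Its variance is $O(w/(NM))$. By (12),
$$\zeta:=\sqrt M|\bar p-q|=O_P\Big(\frac{\ln L}{\sqrt M}+\frac1{\sqrt{Nw}}\Big)=O_P(L^{-1/6}\ln L).\tag{15}$$

*Step 3: The weights are spread out.* By (8) and (12), the number of $i\in I_+\cup I_-$ with $M|p_i-q|^2\le L^{-1/7}$ is $O_P(NL^{-15/7})=o_P(Nw)$. These indices have total weight $o_P(1)$. Therefore w.h.p. $R\sum_i\mu_i|p_i-q|^2\ge L^{6/7}/2$.

Let $\nabla$ denote the gradient tangential to $\Delta$. Averaging the lower Taylor bound for $F$ at $q$ with the weights $\mu_i$ gives
$$e^{\tau/2}\ge\sum_i\mu_iF[p_i]\ge F[q]-\frac\zeta{\sqrt M}|\nabla F[q]|+cL^{6/7}.\tag{16}$$

*Step 4: Bounding the gradient.* Fix a finite $1/4$-net of the unit sphere in the tangent space of $\Delta$. By the central limit theorem, w.h.p. for each $v$ in the net, at least $cN$ indices $i\in I_+$ satisfy $|\sqrt M(p_i-q)-v|<1/4$. At most $NJ(f)=o_P(N)$ indices in $I_+$ have $f(x_i)\le0$. So for each $v$, one of these bags has $F[p_i]>0$.

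Choose $v$ within $1/4$ of the direction of $-\nabla F[q]$, or arbitrarily if this gradient vanishes. The upper Taylor bound for the corresponding bag gives
$$0<F[p_i]\le F[q]-\frac{|\nabla F[q]|}{2\sqrt M}+CL.$$
Substituting this into (16), we obtain w.h.p.
$$(1-2\zeta)F[q]\le e^{\tau/2}+C\zeta L-cL^{6/7}.$$
By (15), $\zeta=o_P(1)$ and $\zeta L=O_P(L^{5/6}\ln L)=o_P(L^{6/7})$. Hence $F[q]\to-\infty$ in probability, and Lemma 12 applies. ∎

### C.4 Proof of Proposition 8 (Weak regularization)

By Theorem 7, we may assume that $\liminf\lambda_NM_N^2>0$. Work along a subsequence with $N\lambda\to0$, so that $M^2/N\to\infty$.

**The distribution.** We will choose integers $T_1<T_2<\cdots$ and numbers $1=r_1>r_2>\cdots\to0$. Let $\sigma_j$ be independent, with $\sigma_j$ drawn from the uniform distribution $U_j$ on $\{1,\dots,T_j\}$. Put $a_j=r_j-r_{j+1}$ and
$$Q^\infty=\sum_{l\ge1}a_l\delta_{\sigma_l},\qquad Q^j=\sum_{l<j}a_l\delta_{\sigma_l}+r_jU_j.$$
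Let $P$ produce $(Q^\infty,1)$ with probability $1-\epsilon$, and $(Q^j,-1)$ with probability $\epsilon2^{-j}$. Positive inputs almost surely have infinite support and negative inputs have finite support, so $P$ is noise-free.

Suppose that $T_1,\dots,T_{j-1}$ and $r_1,\dots,r_j$ have been chosen, and write $r=r_j$. We first study an auxiliary model in which $Q^\infty$ and all $Q^l$ with $l>j$ are replaced by $\sum_{l<j}a_l\delta_{\sigma_l}+r\delta_{\sigma_j}$, with labels unchanged. Limits are taken by letting first $T_j\to\infty$ and then $N\to\infty$. Since $\psi$ vanishes at infinity,
$$\sup_s\mathbb E|\langle e_{\sigma_j},e_s\rangle|\to0,\qquad\|\Pi U_j\|\to0\qquad(T_j\to\infty).\tag{17}$$

**The positive bags can be memorized.** Let $u$ be the sum of the vectors $e_{\sigma_j}$ belonging to the positive training inputs. By Hoeffding's inequality, except with probability $Ne^{-Mr^2/8}\to0$, every positive bag draws at least $3rM/4$ points from the component $\delta_{\sigma_j}$. By (17) and independence, w.h.p.
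$$\|u\|^2\le2N,\qquad\langle u,x_i\rangle\ge2r/3\ \text{ if }y_i=1,\qquad\langle u,x_i\rangle\le r/3\ \text{ if }y_i=-1.$$
The function $e^{\tau/2}\omega\cdot(6\langle u,\cdot\rangle/r-3)$ then has zero training loss, and its squared norm is at most $CN$ by (6). Therefore $\|f_N\|_k^2\le CN$ and $J(f_N)\le CN\lambda\to0$.

**Fresh positive inputs get a negative score.** There are finitely many values of $(\sigma_1,\dots,\sigma_{j-1})$, and w.h.p. each corresponding input $Q^j$ occurs at least $cN$ times. Consider the average of $k(\cdot,x_i)$ over its bags as an estimate of $k(\cdot,\Pi Q^j)$. Uniformly in $T_j$, it has bias $O(1/M)$ by (3), and variance $O(1/(NM))$. The average of $f_N(x_i)$ over these bags is at most $-1+CJ(f_N)$. Hence w.h.p., for all these inputs,
$$f_N(\Pi Q^j)\le-1+CJ(f_N)+O_P\big(\sqrt N/M+M^{-1/2}\big)\le-\tfrac12.$$

A fresh positive input has embedding $x=m+re_{\sigma_j}$, where $m=\sum_{l<j}a_le_{\sigma_l}$. Let $x'=m+r\Pi U_j$ be the embedding of the corresponding $Q^j$. By (17), $\|x-x_i\|^2-\|x'-x_i\|^2\to r^2$ in probability for every $i$. The coefficients in (4) are bounded for fixed $N$, so
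$$f_N(x)-e^{-\tau r^2/2}f_N(x')\to0$$
in probability as $T_j\to\infty$. We can therefore fix $N=N_j\ge j$, and then $T_j>T_{j-1}$, such that $f_N(x)\le-e^{-\tau/2}/4$ with probability at least $1-1/j$.

**Returning to $P$.** Whatever the later choices are, each input of $P$ differs from its auxiliary version by at most $r_{j+1}$ in total variation. The law of the training data thus changes by at most $NMr_{j+1}$, and the test embedding moves by at most $2r_{j+1}$. Moreover, $f_N$ is $\sqrt{\tau/\lambda}$-Lipschitz.

For a sufficiently small positive $r_{j+1}\le r_j/2$, a fresh positive input is therefore misclassified under $P$ with probability at least $1-2/j$. This completes the inductive choice and gives $\mathbb E\operatorname{err}(f_{N_j})\ge(1-\epsilon)(1-2/j)$ for all $j$. ∎
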